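# The Price of Greedy Pruning in Bounded-Parameter Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Liu solve bounded-parameter POMDPs (BPOMDPs) by a modified value iteration that uses parameter imprecision to discard as many vectors as it can at each step. We determine how much could be gained by pruning with foresight. Fix $n\ge3$ states, exact probabilities, and reward intervals of common width $\delta$ inside $[0,1]$. If some run of the iteration has $K$ vectors at a given step, then a minimum set at that step of any other run has
$$O_n\!\left(K^{\lfloor n/2\rfloor}(1-\gamma)^{-(n-1)/2}\log^{n-2}(2+1/\delta)\right)$$
vectors. This is tight up to a factor depending on $n$ when $\gamma\ge0.99$, $K\ge n+4$, $\delta$ is polynomially small in $1/K$ and $1-\gamma$, and the number of actions is unrestricted. The lower bound holds even if every POMDP in the BPOMDP needs only $K$ vectors. It applies to UL-based value iteration under every pruning order and all four strategies, with the midpoint as guess model. We also give six-action BPOMDPs in which every POMDP needs at most five vectors, while that algorithm keeps exponentially many in the number of states.

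## Introduction

The cost of value iteration for a POMDP is governed by the number of vectors that represent the value function. Ni and Liu (2008) observed that imprecise parameters leave room to reduce this number. In a BPOMDP each policy tree has a band of possible value vectors, and any vector in the band may stand for the tree. Their ideal is a choice that leaves the fewest vectors after the current backup. Their UL-based value iteration (ULVI) approaches this ideal by deleting vectors until no further deletion is allowed. Their experiments suggest that this is generally cheaper than solving one of the POMDPs exactly.

Both the ideal and the algorithm are greedy, since they ignore the effect of pruning on later backups. It is therefore natural to ask how far a rule with unlimited foresight could improve on them, and whether they can do worse than exact value iteration.

In this paper, we answer these questions for every fixed number $n\ge3$ of states. We first bound the size of a minimum set in one run by the size $K$ of the set in any other run. The bound holds for all BPOMDPs whose reward intervals have positive width, and it does not depend on the step or on the numbers of actions and observations. For exact probabilities and a common reward width, it is the product displayed above.

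We then show that all three factors of this product are needed simultaneously, for $\gamma\ge0.99$ and small $\delta$. The construction has about as many actions as vectors, so we also give a six-action construction whose gap is exponential in the number of states. In both, exact value iteration stays small on every POMDP in the BPOMDP, and the extra vectors are caused by pruning itself. The lower bounds concern runs that keep upper bound vectors, as ULVI does.

## Related Work

Interval models were studied for completely observable processes by Givan, Leach, and Dean (2000), and imprecise POMDPs by Itoh and Nakamura (2007). Later work treats optimistic and worst-case criteria (Ni and Liu 2013; Osogami 2015). Pruning with a tolerance is also used for precise POMDPs (Feng and Hansen 2001; Varakantham et al. 2007), where the guarantees concern the loss of value. We know of no earlier tight comparison between the set sizes of different runs.

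The known general size bounds come from convex geometry. A convex body of unit diameter in $\mathbb R^n$ can be approximated within $\epsilon$ using $O_n(\epsilon^{-(n-1)/2})$ facets or vertices (Dudley 1974; Bronshtein and Ivanov 1975). Naszódi, Nazarov, and Ryabogin (2020) control the dependence on dimension, and Arya and Mount (2023) replace diameter by volume. Such bounds are polynomial in $1/\delta$ and make no use of $K$. The product above is polylogarithmic in $1/\delta$ for fixed $K$ and $\gamma$.

Our upper bound borrows three ideas. The first is the net of Bronshtein and Ivanov. The second is the geometric grid used for approximate Pareto sets by Papadimitriou and Yannakakis (2000). The third is decomposition by flags, which Vernicos and Walsh (2018) use to bound Hilbert volumes in polytopes. We combine them with a telescoping argument that gives the exact power of the logarithm.

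## BPOMDP Overview

A BPOMDP specifies an interval for each entry of $T$, $O$ and $R$ in a POMDP $\langle S,A,\Omega,T,O,R,\gamma\rangle$. The POMDPs that respect the intervals are its *members*. We write
$$n=|S|,\qquad d=n-1,\qquad H=\frac1{1-\gamma},\qquad h_t=\sum_{j=0}^{t-1}\gamma^j.$$
Vectors are identified with affine functions on the belief simplex $\Pi(S)$. A finite set $\Gamma$ represents $V_\Gamma(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$. The unique smallest set representing this function is its *parsimonious representation* (PR). The optimal $t$-step value function of a member $M$ is $V_t^M$.

**Runs.** Start from $\Gamma_0=\{0\}$. A tree at step $t$ is a tuple $p=\langle a,(\beta_o)_{o\in\Omega}\rangle$ with $\beta_o\in\Gamma_{t-1}$. Its vector in a member $M$ is
$$\alpha_p^M(s)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\sum_oO(s',a,o)\beta_o(s').$$
The modified value iteration picks one such vector for each tree, possibly using different members for different trees. The PR of the chosen vectors is a *PR candidate*, and it becomes $\Gamma_t$. We call the resulting sequence a *run*. Exact value iteration for a member is one run. A *minimum PR* is a smallest PR candidate for the given $\Gamma_{t-1}$.

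By Theorem 1 of Ni and Liu (2008), each tree has a lower bound vector $\underline\alpha_p$ and an upper bound vector $\overline\alpha_p$. Each is attained by a member, and $\underline\alpha_p\le\alpha_p^M\le\overline\alpha_p$ for all $M$. Let
$$L_t(b)=\max_p\underline\alpha_p\cdot b,\qquad U_t(b)=\max_p\overline\alpha_p\cdot b.$$
A *cover* is a set $\Gamma$ of upper bound vectors with $V_\Gamma\ge L_t$. Every cover contains a PR candidate, obtained by giving all other trees their lower bound vectors. Conversely, replacing the vectors of a PR candidate by their upper bound vectors gives a cover. Hence a smallest cover is a minimum PR.

**Greedy runs.** A BPOMDP is *uniform of width $\delta$* if $T$ and $O$ are exact and all reward intervals have width $\delta$. Then $L_t=U_t-\delta$. A run on a uniform BPOMDP is *greedy* if, for some $\sigma\in[\delta/2,\delta]$, each $\Gamma_t$ is an inclusion-minimal set of upper bound vectors satisfying
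$$V_{\Gamma_t}\ge U_t-\sigma. \tag{1}$$

Choosing a smallest cover at every step gives a greedy run. So does ULVI, in any pruning order. It scans a U-set of upper bound vectors and deletes a vector whenever the rest still dominate an L-set. The output is inclusion-minimal (Ni and Liu 2008, Theorem 3). Let the guess model, where one is used, be the midpoint member. Then the L-set represents $U_t-\delta/2$ under the strategy BGM+LUBP and $U_t-\delta$ under the other three. Some restriction on the guess is necessary, because BGM+LUBP with the largest rewards as its guess is exact value iteration.

## The Upper Bound on Minimum PRs

### Approximation on One Simplex

**Lemma 1** *Let $n\ge3$, $B\ge1$ and $0<\epsilon\le1$. Let $C\subset[0,B]^n$ be finite, and suppose that $f(\lambda)=\min_{c\in C}c\cdot\lambda$ is at most $1$ on the standard simplex. Then some $C'\subseteq C$ of size*
$$O_n\!\left(\epsilon^{-(n-1)/2}(1+\log B)^{n-2}\right)$$
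*satisfies $\min_{c\in C'}c\cdot\lambda\le f(\lambda)+\epsilon$ on the simplex.*

*Proof.* Index the coordinates by $0,\dots,d$. By symmetry we may treat only the part where $\lambda_0$ is largest. By homogeneity it suffices to approximate $g(x)=f(1,x)$ within $\epsilon$ on $[0,1]^d$. This function is nondecreasing in each coordinate, and $0\le g\le n$. Call $c$ *active* at $x$ if $c\cdot(1,x)=g(x)$. A subset of $C$ *serves* a region if it approximates $g$ within $\epsilon$ there.

*The net.* Let $Q\subseteq\prod_i[0,y_i]$ and $\omega\ge\epsilon$. Suppose every $c$ active somewhere in $Q$ has $c_iy_i\le\omega$ for $1\le i\le d$. We claim that $O_n((\omega/\epsilon)^{d/2})$ vectors serve $Q$.

Map each pair $(x,c)$, with $c$ active at $x\in Q$, to $(x_i/y_i-c_iy_i/\omega)_i\in[-1,1]^d$. Choose a maximal set of pairs whose images are more than $2\sqrt{\epsilon/\omega}$ apart. It has the claimed size. Given $(x,c)$, take a chosen pair $(x',c')$ whose image is within that distance. Put $u_i=(x_i-x_i')/y_i$ and $v_i=(c_i'-c_i)y_i/\omega$. Since $c'$ is active at $x'$,
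$$(c'-c)\cdot(1,x)\le(c'-c)\cdot(0,x-x')=\omega\,u\cdot v\le\tfrac\omega4\|u+v\|_2^2\le\epsilon.$$
This proves the claim.

*The grid.* Let $J=1+\lceil\log_2B\rceil$. Put $I_j=[2^{-j-1},2^{-j}]$ for $0\le j<J$, and $I_J=[0,2^{-J}]$. For $k\in\{0,\dots,J\}^d$, the box $Q_k=\prod_iI_{k_i}$ has top corner $y^k=(2^{-k_i})_i$. Let $c$ be active at $x\in Q_k$.

If $k_i=J$, then $c_iy_i^k\le1$. Otherwise $c_iy_i^k\le2c_ix_i\le2n$. So the net serves any box with $O_n(\epsilon^{-d/2})$ vectors. We use this for the at most $d(J+1)^{d-1}$ boxes having some $k_i=J$.

In every other box, $y^k/2\le x\le y^k$. Since $g(x/2)\le g(x)-\frac12\sum_{i\ge1}c_ix_i$, we have
$$c_iy_i^k\le\omega_k:=4\bigl(g(y^k)-g(y^k/4)\bigr).$$
These boxes form at most $dJ^{d-1}$ diagonal chains $k,k+\mathbf1,k+2\cdot\mathbf1,\dots$. The corner is halved at each step of a chain, so the sum of $\omega_k$ along a chain telescopes and is at most $8n$. It remains to serve one chain with $O_n(\epsilon^{-d/2})$ vectors.

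*One chain.* Apply the net to the boxes with $\omega_k\ge\epsilon$. Because $d\ge2$,
$$\sum_k(\omega_k/\epsilon)^{d/2}\le(8n/\epsilon)^{d/2}.$$
Group the remaining boxes by the value of $\lfloor2g(y^k)/\epsilon\rfloor$, which gives at most $2n/\epsilon+1$ groups. In each group take the largest corner $y$ and a vector $c$ active there. For $x$ in any box $Q_k$ of the group,
$$c\cdot(1,x)\le g(y)\le g(y^k)+\epsilon/2\le g(x)+\epsilon.$$
Thus one vector serves the whole group. ∎

### Comparing Two Runs

Consider an arbitrary BPOMDP. Let $\delta$ and $\delta_R$ be the smallest and largest widths of its reward intervals, and let $D=\max\overline R-\min\underline R$. Let $\eta$ be the largest total variation distance between the laws of $(s',o)$ given $(s,a)$ in two members. Put
$$w=\delta_R+\gamma\eta DH.$$

All entries of all vectors at step $t$ lie in one interval of length at most $DH$. Therefore
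$$\delta\le\overline\alpha_p(s)-\underline\alpha_p(s)\le w. \tag{2}$$
The exact backup is a $\gamma$-contraction, so induction on $t$ gives, for every run and every member,
$$\|V_{\Gamma_t}-V_t^M\|_\infty\le wh_t,\qquad\|L_t-V_t^M\|_\infty\le wh_t. \tag{3}$$

**Theorem 1** *Let $n\ge3$ and $\delta>0$. Suppose that $K$ vectors represent a function within $2wH$ of $V_t^M$ for some member $M$. This holds, in particular, if some run has $K$ vectors at step $t$. Then, after any $t-1$ steps of any run, a minimum PR has size*
$$O_n\!\left(K^{\lfloor n/2\rfloor}\left(\frac{wH}{\delta}\right)^{(n-1)/2}\log^{n-2}\!\left(2+\frac Dw\right)\right).$$

*Proof.* Add a small generic constant to each of the $K$ vectors, and let $F$ be the function they then represent. By (3), we may assume $\|F-L_t\|_\infty\le\Delta:=4wH$. By genericity, at most $j+1$ of the vectors tie at any point of a $j$-dimensional face of $\Pi(S)$. Hence
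$$P=\{(b,z):b\in\Pi(S),\ F(b)\le z\le1+\max F\}$$
is a simple $n$-dimensional polytope with at most $K+n+1$ facets.

An $n$-polytope with $m$ facets has $O_n(m^{\lfloor n/2\rfloor})$ vertices (McMullen 1970). Each vertex of a simple $n$-polytope lies in $n!$ complete flags. The barycentric subdivision of the lower facets of $P$ therefore projects to a triangulation of $\Pi(S)$ into $O_n(K^{\lfloor n/2\rfloor})$ simplices, with $F$ affine on each.

Fix one simplex, with vertices $v_0,\dots,v_d$. For each tree $p$ define
$$c_i^p=\frac{F(v_i)+\Delta-\underline\alpha_p\cdot v_i}{2\Delta}.$$
Then $0\le c_i^p\le1+DH/(2\Delta)$. At $b=\sum_i\lambda_iv_i$,
$$\min_pc^p\cdot\lambda=\frac{F(b)+\Delta-L_t(b)}{2\Delta}\le1.$$
Apply Lemma 1 with $B=1+D/(8w)$ and $\epsilon=\delta/(8wH)$. It selects trees whose lower bound vectors have maximum at least $L_t-\delta$ on this simplex. By (2), their upper bound vectors have maximum at least $L_t$ there. The union over all simplices is a cover of the required size. ∎

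For a uniform BPOMDP with rewards in $[0,1]$, we have $w=\delta$ and $D\le1$, which gives the bound in the abstract.

**The role of the order.** ULVI with the strategy LBP+UBP meets the bound if its U-set is suitably ordered. By the minimax and Carathéodory theorems, each vector of a smallest cover is dominated by at most $n+1$ vectors of the U-set. If these are scanned last, all the others are deleted.

No such bound holds for every order, even at step 1. Take three states and width 1, and put $x=b(1)$ and $y=4b(2)-2$. Use actions with upper rewards
$$2zx-z^2+jy-|j|,\qquad z\in\left\{\tfrac1{8N},\dots,\tfrac N{8N}\right\},\quad j\in\{-1,0,1\}.$$
The three vectors with any one value of $z$ form a cover. The vectors with $j\ne0$ also form a cover, so those with $j=0$ are all deleted if they are scanned first. The beliefs $(x,y)=(z,0)$ then force at least $N$ vectors to remain.

## The Lower Bounds for Greedy Runs

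Both constructions rest on one mechanism. At one belief there is a small gain per step that every greedy run discards. At a nearby belief there is a smaller gain that every greedy run retains. After about $H$ steps, the run overrates the second belief relative to the first by order $\delta H$. Actions leading to the second belief then appear useful, although no member needs them.

In this section $\gamma\ge0.99$, so $H\ge100$. We build uniform BPOMDPs of width 1 and specify their upper rewards. In a greedy run, every upper bound vector is the true value of a policy tree under these rewards. Shifting and positively scaling all rewards does not affect set sizes.

### A Three-State Gadget

The states include $1,2,3$, and possibly others. Two actions, *wait* and *bet*, have the same dynamics. State 1 stays fixed, and every other state moves to 3 with probability $1/100$ and to 2 otherwise. The observation is *alarm* with probability $1/10$, $1/11$ and $1$ in states 1, 2 and 3 respectively. Otherwise it is *quiet*.

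From a belief with $b(1)=x$, an alarm has probability $1/10$. The posteriors after quiet and after alarm, supported on the first three states, are
$$q_x=(x,\,1-x,\,0),\qquad a_x=(x,\,0.9(1-x),\,0.1(1-x)).$$
The upper reward of wait is a vector $r$ beginning with $(2,0,0)$. That of bet is $r+u$, where $u=(-50,-2,58,\dots,58)$. Thus
$$u\cdot q_x=-2-48x,\qquad u\cdot a_x=4-54x. \tag{4}$$

Let $\theta(b)=1-b(1)-b(2)$ and $\mathcal C=\{b:\theta(b)\le1/2\}$. This set contains all $q_x$ and $a_x$, and $u\cdot b>4$ outside it. Actions other than wait and bet are called *outer*. We require that the value $\alpha$, under the upper rewards, of every policy tree with an outer root satisfies
$$\alpha\cdot b\le r\cdot b-2H\qquad\text{for all }b\in\mathcal C. \tag{5}$$

**Lemma 2** *Assume (5).*

*(a) In every member and for every $t\ge1$, the best value of the $t$-step trees rooted at wait or bet is represented by at most four vectors. For every $t\ge0$,*
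$$V_t^M(q_{1/10})\le V_t^M(q_0)+1,\qquad V_{t+1}^M(q_0)\ge\gamma V_t^M(q_0)-1.$$

*(b) In every greedy run, $V_{\Gamma_t}(q_x)=2xh_t$ for all $t\ge0$ and $x\in[0,1]$.*

*Proof.* (a) Let $r^M$ and $r^M+u^M$ be the rewards of wait and bet in $M$. Then $r-\mathbf1\le r^M\le r$ and $\|u^M-u\|_\infty\le1$. The best value of the trees in question is
$$W_t(b)=r^M\cdot b+(u^M\cdot b)^++\gamma\Psi_{t-1}(b(1)),$$
where $\Psi_t(x)=0.9V_t^M(q_x)+0.1V_t^M(a_x)$.

Always waiting earns at least $r\cdot b-H$, so (5) gives $V_t^M=W_t$ on $\mathcal C$. By (4), $u^M\cdot q_x<0$. It follows that $\Psi_t=\psi+\gamma\Psi_{t-1}=h_t\psi$, where
$$\psi(x)=xr^M(1)+(1-x)\bar r+0.1(u^M\cdot a_x)^+$$
and $\bar r=0.99r^M(2)+0.01r^M(3)\ge-1$. So $W_t$ is a sum of two maxima of two affine functions, and it needs at most four vectors.

By (4), $u^M\cdot a_0\ge3$ and $u^M\cdot a_{1/10}<0$. Hence
$$\psi(1/10)-\psi(0)\le0.1\bigl(r^M(1)-\bar r\bigr)-0.3\le0.$$
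Also $r^M\cdot(q_{1/10}-q_0)\le0.3$, which proves the first inequality. The difference $V_{t+1}^M(q_0)-\gamma V_t^M(q_0)$ equals $r^M(2)$ for $t=0$ and $(1-\gamma)r^M(2)+\gamma\psi(0)$ for $t\ge1$. Both are at least $-1$.

(b) Let $\nu_t$ be the value of always waiting under the upper rewards. Then $\nu_t\cdot q_x=2xh_t$, and $\nu_t\ge r$ for $t\ge1$. We prove by induction that $\nu_t\in\Gamma_t$ and
$$(\beta-\nu_t)\cdot b\le u\cdot b+\tfrac12\qquad\text{for all }\beta\in\Gamma_t\setminus\{\nu_t\},\ b\in\mathcal C. \tag{6}$$
Together with (4), this gives (b). The case $t=0$ is trivial.

Let $\alpha$ be the upper bound vector of a tree rooted at wait, with continuations $\beta$ after quiet and $\beta'$ after alarm. For $b(1)=x$,
$$(\alpha-\nu_t)\cdot b=\gamma\bigl[0.9(\beta-\nu_{t-1})\cdot q_x+0.1(\beta'-\nu_{t-1})\cdot a_x\bigr].$$
The first term in brackets is zero if $\beta=\nu_{t-1}$, and at most $0.9(-1.5-48x)$ otherwise. The second is zero if $\beta'=\nu_{t-1}$, and at most $0.1(4.5-54x)$ otherwise. Consequently:

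- $\alpha\cdot b\le\nu_t\cdot b+1/2$ at every belief;
- $\alpha\cdot b<\nu_t\cdot b-1$ if $\alpha\ne\nu_t$ and $b(1)\ge1/2$.

The trees rooted at bet have the vectors $\alpha+u$. By (5), trees with outer roots are more than 1 below both $\nu_t$ and $\nu_t+u$ on $\mathcal C$. Thus $\nu_t$ beats every other vector by more than 1 at the belief $(1,0,0)$. Likewise $\nu_t+u$ does so at $(1/2,0,1/2)$, where $u\cdot b=4$. By (1), both belong to $\Gamma_t$.

Suppose that $\Gamma_t$ contains a further vector $\alpha$ rooted at wait. By minimality, there is a belief $b$ at which $\alpha$ is the only vector of $\Gamma_t$ reaching $U_t(b)-\sigma$. Then
$$\nu_t\cdot b+\tfrac12\ge\alpha\cdot b\ge(\nu_t+u)\cdot b-1,$$
so $u\cdot b\le3/2$ and $b\in\mathcal C$. But on $\mathcal C$, one of $\nu_t$ and $\nu_t+u$ is within $1/2\le\sigma$ of $U_t$, a contradiction. Every vector of $\Gamma_t$ other than $\nu_t$ therefore has bet or an outer action at its root, and (6) follows. ∎

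We write $\mu_t=\gamma h_{t-1}/5=(h_t-1)/5$. At step $t$ of a greedy run, the best discounted continuation is $\mu_t$ after a reset to $q_{1/10}$, and zero after a reset to $q_0$.

### The Matching Bound

We next construct many affine functions just below a function with few pieces. Each of them beats all the others by a fixed margin somewhere.

**Lemma 3** *For each $n\ge3$ there is $c>0$ with the following property. Let $k\ge1$ be an integer, $\rho\ge1$ and $0<\tau\le c$. There are sets $\mathcal F,\mathcal G$ of affine functions on $\Pi(S)$, bounded in absolute value by $k^2/c$, with*
$$|\mathcal F|\le nk,\qquad|\mathcal G|\ge c\,k^{\lfloor n/2\rfloor}\rho^{d/2}\ln^{d-1}(1/\tau).$$
*Writing $F=\max\mathcal F$, each $g\in\mathcal G$ has a belief $b_g$ with $\theta(b_g)\ge3/4$ such that*

1. *$g\le F$ everywhere;*
2. *$g(b_g)\ge F(b_g)-n\tau$;*
3. *$g(b_g)\ge g'(b_g)+n\tau/\rho$ for every other $g'\in\mathcal G$.*

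*Proof.* Let $m=\lfloor n/2\rfloor$. Give $\mathbb R^d$ the coordinates $x_1,\dots,x_m,v_1,\dots,v_m$, where $v_m$ is fixed at zero if $n$ is even. Identify the affine hull of $\Pi(S)$ with $\mathbb R^d$ so that the beliefs with $\theta\ge3/4$ include the box $|x_j|\le k$, $|v_j|\le2k^2$. By stretching one fixed identification, we can ensure that $x_j=O_n(k)$ and $v_j=O_n(k^2)$ throughout $\Pi(S)$.

*The set $\mathcal F$.* Take the functions
$$\ell_{j,i}=v_j+2ix_j-i^2,\qquad1\le j\le m,\quad0\le i\le k,$$
and add the zero function if $n$ is odd. There are at most $nk$ of them, and they are $O_n(k^2)$ on $\Pi(S)$.

For $I=(i_1,\dots,i_m)\in\{0,\dots,k-1\}^m$, *select* $\ell_{j,i_j}$ and $\ell_{j,i_j+1}$ for each $j$, together with the zero function if $n$ is odd. List these $n$ functions as $\ell_0,\dots,\ell_d$. The differences $Y_i=\ell_0-\ell_i$ determine first the $x_j$ and then the $v_j$, so they are affine coordinates on $\mathbb R^d$.

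Consider a point with all $Y_i\in[0,1]$. Any two selected functions differ there by at most 1. Hence $x_j\in[i_j,i_j+1]$ and $|v_j|\le k^2+1$, so the point lies in the box. Since $\ell_{j,i}=v_j+x_j^2-(x_j-i)^2$, at this point
$$F=\ell_0,\quad\text{and every unselected function is at most }F-1. \tag{7}$$

*The set $\mathcal G$.* Put $\Lambda=\frac14\ln(1/\tau)$ and $\xi=3n/\sqrt\rho$. Let $\mathcal Z$ consist of the $z\in\xi\mathbb Z^d$ with $|z_i|\le\Lambda$ and $0\le\sum_iz_i\le1$. For small $c$ we have $\Lambda\ge d$. We may then choose $z_1,\dots,z_{d-1}$ freely in $[-\Lambda/d,\Lambda/d]$, and the sum freely in $[0,1]$, among the multiples of $\xi$. Thus
$$|\mathcal Z|\ge(\Lambda/d)^{d-1}\xi^{-d}.$$
For each $I$ and each $z\in\mathcal Z$, put $y_i=\sqrt\tau\,e^{z_i}\in[\tau^{3/4},\tau^{1/4}]$ and define
$$g_{I,z}=\ell_0-\tau\sum_{i=1}^d\left(\frac{Y_i}{y_i}+z_i\right).$$
Its belief $b_g$ is the point with $Y_i=y_i$ for all $i$. There are $k^m|\mathcal Z|$ pairs $(I,z)$, as required.

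*The three properties.* The function $g_{I,z}$ is a convex combination of $\ell_0,\dots,\ell_d$ minus a constant in $[0,\tau]$. The weights are $\tau/y_i$ and $1-\sum_i\tau/y_i$, and all are at least $\tau^{3/4}$ for small $c$. This gives property 1 and the bound on absolute values. By (7), $g(b_g)=F(b_g)-\tau(d+\sum_iz_i)$, which gives property 2.

A function $g'$ with a different index $I'$ puts weight at least $\tau^{3/4}$ on a function not selected by $I$. For small $c$, (7) gives
$$g'(b_g)\le F(b_g)-\tau^{3/4}\le F(b_g)-2n\tau,$$
and property 3 follows from property 2. For $g'=g_{I,z'}$ with $z'\ne z$,
$$g(b_g)-g'(b_g)=\tau\sum_i\phi(z_i-z_i'),\qquad\phi(s)=e^s-1-s.$$
Now $\phi(s)\ge\frac13\min(s^2,|s|)$, and some $|z_i-z_i'|$ is at least $\xi$. So the difference is at least $n\tau/\rho$. ∎

**Theorem 2** *For each $n\ge3$ there is $c_n>0$ such that the following holds. Let $K\ge n+4$, $0.99\le\gamma<1$ and $0<\delta\le c_n(1-\gamma)^2K^{-4}$. There is a uniform BPOMDP of width $\delta$, with $n$ states, two observations and rewards in $[0,1]$, such that*

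*(a) for every member and every $t$, the PR of $V_t^M$ has at most $K$ vectors;*

*(b) for every greedy run and every $t\ge H$,*
$$|\Gamma_t|\ge c_nK^{\lfloor n/2\rfloor}H^{(n-1)/2}\ln^{n-2}(1/\delta).$$

*Proof.* We work with width 1 and rescale at the end. Apply Lemma 3 with
$$k=\lfloor(K-4)/n\rfloor,\qquad\rho=H/40,\qquad\tau=C_nk^2H\delta,$$
where $C_n$ is a large constant chosen below. Once $C_n$ is fixed, a small enough $c_n$ ensures $\tau\le\min(c,\sqrt\delta)$.

Multiply all the functions by $\kappa=H/(20n\tau)$. The deficit in property 2 becomes $H/20$, and the margin in property 3 becomes 2. Put $B=\kappa k^2/c+2$, $Z=B+200H$ and $e(b)=Z(8\theta(b)-5)$.

Take the gadget with $r(s)=0$ for $s\ge4$. Add the following outer actions, which always produce the observation quiet:

- for each $f\in\mathcal F$, an action with upper reward $f+2+e$ that draws the next state from $q_0$;
- for each $g\in\mathcal G$, an action with upper reward $g+e$ that draws the next state from $q_{1/10}$.

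On $\mathcal C$, an outer action has expected reward at most $B-Z=-200H$. Wait and bet never earn more than 58, and every posterior lies in $\mathcal C$. A tree with an outer root is therefore worth at most $-142H$ on $\mathcal C$, which proves (5). A tree rooted at wait or bet is worth at most $58H$ everywhere.

(a) Fix a member. By property 1 and Lemma 2(a), a tree rooted in $\mathcal G$ is worth at most
$$F(b)+e(b)+1+\gamma V_{t-1}^M(q_0).$$
The best tree rooted in $\mathcal F$ is worth at least this much. Each action in $\mathcal F$ contributes one vector, and wait and bet together contribute at most four. Hence $nk+4\le K$ vectors suffice.

(b) For $t\ge H$ we have $h_t\ge0.63H$, so $\mu_t\ge H/10$. By Lemma 2(b), the best tree rooted at $g$ has upper value
$$g(b_g)+e(b_g)+\mu_t$$
at $b_g$. This exceeds every tree rooted at another element of $\mathcal G$ by at least 2. It exceeds every tree rooted in $\mathcal F$ by at least $\mu_t-H/20-2\ge3$. It is also at least $Z-B=200H$, far above the trees rooted at wait or bet. By (1), $\Gamma_t$ contains a separate vector for each $g$. Since $k\ge K/(6n)$ and $\ln(1/\tau)\ge\frac12\ln(1/\delta)$, the count in Lemma 3 gives (b).

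Finally, all rewards lie in an interval of length at most
$$11Z=\frac{11}{20ncC_n\delta}+22+2200H.$$
This is at most $1/\delta$ when $C_n$ is large and $c_n$ is small. Multiplying the rewards by $\delta$ and shifting them places them in $[0,1]$. ∎

Theorems 1 and 2 agree up to a factor depending only on $n$. In the range of Theorem 2, they give the exact worst-case order both for the rule that always keeps a smallest cover and for ULVI with LBP+UBP in its best order.

### An Exponential Gap with Six Actions

In the last construction each extra vector comes from an action of its own. The extra vectors can instead be generated by observations.

**Theorem 3** *For every $m\ge1$ there is a uniform BPOMDP of width 1 with $2m+3$ states, six actions, $m+2$ observations, $\gamma=0.995$ and rewards bounded independently of $m$, such that*

*(a) for every member and every $t$, the PR of $V_t^M$ has at most five vectors;*

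*(b) every greedy run has $|\Gamma_t|\ge\exp(m/8)$ for every $t\ge200$.*

*Proof.* Here $H=200$. Add to the gadget the states $(i,+)$ and $(i,-)$ for $1\le i\le m$, and set $r=-100H$ on them. The outer actions are shown in Table 1. The observation is $i$ after look in a state $(i,\pm)$, and quiet after every other use of an outer action.

| Action | Reward in $(i,\pm)$ | Reward in $1,2,3$ | Next state |
|---|---|---|---|
| quit | $22$ | $-300H$ | drawn from $q_0$ |
| guess $+$ | $\pm20$ | $-600H$ | drawn from $q_{1/10}$ |
| guess $-$ | $\mp20$ | $-600H$ | drawn from $q_{1/10}$ |
| look | $-1$ | $-600H$ | unchanged |

Table 1: The outer actions and their upper rewards

No reward exceeds 58. On $\mathcal C$, a tree with an outer root is worth at most $-150H+58H$, while $r\cdot b\ge-50H$. So (5) holds. In the new states, trees rooted at wait or bet are worth less than $-40H$.

(a) Fix a member, and let $\chi_t(s)=R(s,\text{quit})+\gamma V_{t-1}^M(q_0)$. We show by induction that $\chi_t$ dominates all trees in the new states, and all trees with outer roots in every state. Lemma 2(a) then gives the bound of five.

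Trees rooted at quit are dominated by definition. Since $V_{t-1}^M(q_0)\ge-H$, the penalties settle the claim in states 1, 2 and 3. They also settle it for wait and bet in the new states.

In a new state $s$ we have $R(s,\text{quit})\ge21$. By Lemma 2(a), a guess is worth at most $21+\gamma V_{t-1}^M(q_0)\le\chi_t(s)$. A look is worth at most $-1$ when $t=1$. For $t\ge2$, induction and the second inequality of Lemma 2(a) bound it by
$$-1+\gamma\chi_{t-1}(s)\le-1+R(s,\text{quit})+\gamma\bigl(V_{t-1}^M(q_0)+1\bigr)\le\chi_t(s).$$

(b) Put $\bar\mu_t=\max(\mu_t,22)$, which is nondecreasing in $t$. Every upper bound vector $\alpha$ at step $t$ satisfies, for all $i$,
$$\alpha(i,\pm)\le\bar\mu_t+20,\qquad\alpha(i,+)+\alpha(i,-)\le2\bar\mu_t. \tag{8}$$
For quit and the guesses this follows from Lemma 2(b). For wait and bet the entries are negative. For look it follows by induction, because $(i,+)$ and $(i,-)$ give the same observation and so share a continuation vector.

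Let $t\ge200$. Then $\mu_t\ge25$, so $\bar\mu_t=\mu_t$. For $\zeta\in\{+,-\}^m$, let $b_\zeta$ be uniform on the states $(i,\zeta_i)$. A correct guess and (1) show that $V_{\Gamma_{t-1}}\ge19+\mu_{t-1}$ at each new state. A look from $b_\zeta$ reveals the state. Using (1) again, together with $\mu_t-\gamma\mu_{t-1}=\gamma/5$, we get
$$V_{\Gamma_t}(b_\zeta)\ge-2+\gamma(19+\mu_{t-1})>\mu_t+16.$$

If $\zeta$ and $\zeta'$ differ in at least $m/4$ places, then (8) gives
$$\tfrac12(\alpha\cdot b_\zeta+\alpha\cdot b_{\zeta'})\le\mu_t+15$$
for every $\alpha\in\Gamma_t$. So no vector is maximal at both beliefs. The strings at which a given vector is maximal therefore lie in a Hamming ball of radius $m/4$. By Hoeffding's inequality, such a ball has at most $2^m\exp(-m/8)$ elements. Hence $|\Gamma_t|\ge\exp(m/8)$. ∎

## Conclusions and Future Work

We have determined how far greedy pruning can be from the best run of the modified value iteration. For uniform BPOMDPs with $n\ge3$ states, in the parameter range of Theorem 2, keeping a smallest cover at each step can turn $K$ vectors into
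$$\Theta_n\!\left(K^{\lfloor n/2\rfloor}(1-\gamma)^{-(n-1)/2}\log^{n-2}(1/\delta)\right)$$
vectors, and never more. With the number of states allowed to grow, five vectors can become exponentially many. A better routine for finding a smallest cover cannot remove these gaps. They are worst-case results, and they do not conflict with the savings that Ni and Liu observed on benchmarks.

Several questions remain. We have not determined the tight bound for two states, or for a bounded number of actions. Our lower bounds do not cover minimum PRs that use vectors from the interior of the bands. It would also be useful to have an efficient pruning rule that looks ahead and provably stays close to the smallest run.
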